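# Linear Budget Contests with Equal Sharing of Fixed Prizes: Price of Anarchy and the Number of Activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simultaneous contests of Elkind, Ghosh and Goldberg, players divide a budget among activities, and each contest shares its prize among all players whose output meets its criterion. The price of anarchy is $2$, but the known tight examples use as many activities as players. We ask what happens with $k$ activities and any number of players and contests. Throughout, budgets and criteria are linear and each contest has a fixed total prize. We prove that, as $k\to\infty$, both the price of anarchy and the price of stability are
$$2-\frac{1}{k+\ln k+O(1)}$$
for pure, mixed and coarse correlated equilibria. The logarithm is caused by players who combine activities: if each player must pick a single activity, both prices are exactly $2-1/k$. We also show that the optimal welfare can always be achieved by $2^k-1$ players, and that this number is tight. Hence an optimum can be computed in polynomial time for fixed $k$.

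**Keywords:** contest theory · price of anarchy · market sharing games.

## 1 Introduction

When a prize is divided among its winners, competitors may crowd into valuable contests and leave smaller prizes unclaimed. Consider news outlets competing for readers. An outlet spreads its resources over a few activities, such as reporting, commentary and video. Each group of readers follows the outlets that meet its standard and divides its attention among them. A group whose standard nobody meets goes unserved.

Elkind, Ghosh and Goldberg [4] study such situations through a model with three levels: players, activities and contests. With budget constraints, every equilibrium awards at least half of the optimal total prize. This is tight, as shown by an example with $n$ players, $n$ contests and a separate activity for each contest.

That example makes no use of the middle level of the model. In applications there may be many outlets and many groups of readers, but only a few ways to spend money. We therefore ask: *how does the inefficiency of equilibria depend on the number of activities?*

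We work in the linear budget model with fixed total prizes. There, every contest that can be won at all is won by the best player in some activity who spends everything on it. One might conclude that only $k$ players matter, and that the answer is $2-1/k$, the worst case for $k$-player games. However, the same player may be the best at several activities, and she cannot spend everything on each of them. We show that the conclusion is false for large $k$.

### 1.1 Our Results

Our main result is that $k$ activities allow as much inefficiency as $k+\ln k+O(1)$ players. For $k\ge2$, we bound the price of anarchy (PoA) of coarse correlated equilibria by
$$2-\frac{k-1-\ln k}{(k-1)^2}=2-\frac1{k+\ln k-1+o(1)}.$$
For all large $k$, we construct a game in which *every* equilibrium loses a factor of at least $2-1/(k+\ln k-O(1))$. The price of stability (PoS) therefore has the same asymptotics. We do not determine the $O(1)$ term.

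The number of players needed for the *optimum* behaves very differently. We prove that $2^k-1$ players always suffice and are sometimes necessary. This gives a polynomial-time algorithm for welfare maximization when $k$ is fixed.

We also obtain exact values in three special cases. In single-activity games, the PoA and PoS are $2-1/k$. With two activities, the PoA of pure equilibria is $3/2$, even if players can combine activities. With $n\ge k$ identical players, both prices are $1+(k-1)/n$, so they tend to $1$ as the market grows.

Section 2 presents the model and the results on optimal profiles. Section 3 contains the main bounds, and Section 4 treats restricted games. Complete proofs are in the appendix.

### 1.2 Related Work

May et al. [7] introduced the linear budget model with fixed prizes and proved a PoA bound of $2$. Elkind et al. [4] extended this bound to general budgets, criteria and sharing rules, using Vetta's theorem [11]. They also gave a matching PoS bound, based on an example of Vojnović [12]. They use $k$ as a parameter for computing best responses, but not for efficiency. Birmpas et al. [2] bound the PoA in a related model without activities.

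Once activities are abstracted away, our games are market sharing games [6], or covering games with equal sharing. Gairing [5] gave the tight bound $2-1/r$ when at most $r$ players can cover any one element; see Nakajima [8] for a recent short proof of the $r$-player case. Paccagnan et al. [9] compute the exact PoA of general sharing rules as a function of the number of players. For fixed $k$, these bounds still tend to $2$ as $n$ grows. To our knowledge, no smaller bound in terms of $k$ was known.

Our upper bounds are weighted sums of equilibrium conditions, as in the smoothness and primal–dual methods [10, 1]. The new ingredient is a family of deviations, one for each activity and each tail of the players' ranking by utility. Our lower bound uses weights $K^{s\ell}$ to force a staircase pattern, a device familiar from tropical cyclic polytopes [3].

## 2 Linear Budget Model, Champions, and Optimal Profiles

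There are $n$ players, $k$ activities and $m$ contests. Player $i$ chooses an output $b_i\in\mathbb R^k_{\ge0}$ with $\beta_i\cdot b_i\le1$, where $\beta_i\in\mathbb R^k_{>0}$. She is *active* if $b_i\ne0$. Contest $j$ has weights $w_j\in\mathbb R^k_{\ge0}$ and a prize $V_j>0$. Its winners are $N_j(b)=\{i:w_j\cdot b_i\ge1\}$, and we write $n_j=|N_j(b)|$. Utilities and social welfare are
$$u_i(b)=\sum_{j:\,i\in N_j(b)}\frac{V_j}{n_j},\qquad sw(b)=\sum_{j:\,n_j\ge1}V_j.$$
Let $\mathrm{OPT}=\max_b sw(b)$, which we assume is positive. We call this a *multi-activity game*. In a *single-activity game*, each $b_i$ may have at most one nonzero coordinate. Both kinds of game have pure Nash equilibria (PNE) [4].

**Definition 1 (Coarse Correlated Equilibrium).** A distribution over profiles is a *coarse correlated equilibrium (CCE)* if $\mathbb E[u_i(b)]\ge\mathbb E[u_i(b_i',b_{-i})]$ for every player $i$ and every feasible action $b_i'$.

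**Definition 2 (PoA and PoS).** The PoA of a class of games is the supremum, over the class, of the ratio between OPT and the lowest expected welfare of a CCE. The PoS uses the highest expected welfare instead.

Pure and mixed Nash equilibria are CCEs. Upper bounds on this PoA and lower bounds on this PoS therefore hold for them as well.

### 2.1 Champions

Let $e_\ell$ be the $\ell$-th unit vector. The action $e_{i,\ell}=e_\ell/\beta_{i,\ell}$ spends player $i$'s whole budget on activity $\ell$. A *champion* of $\ell$ in a set $Q$ of players is a member of $Q$ who minimizes $\beta_{i,\ell}$.

**Lemma 1.** *Let $q(\ell)$ be a champion of $\ell$ in $Q$, for each activity $\ell$. Every contest that some member of $Q$ can win is won by one of the $k$ actions $e_{q(\ell),\ell}$.*

The next lemma adapts Gairing's bound [5]. Only the players who are active in an optimum need to be counted.

**Lemma 2.** *In a multi-activity or single-activity game, if some optimal profile has at most $r$ active players, then the PoA is at most $2-1/r$.*

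### 2.2 The Number of Players in an Optimal Profile

If the $k$ champions are distinct, Lemmas 1 and 2 bound the PoA by $2-1/k$. In general, the optimum may need many more players.

**Theorem 1.** *Every multi-activity game has an optimal profile with at most $2^k-1$ active players. For every $k$, there is a game in which every optimal profile has $2^k-1$ active players.*

**Corollary 1.** *For fixed $k$, an optimal profile of a multi-activity game with rational data can be computed in polynomial time.*

Both of our main constructions use the following lemma. It lets us design a game by assigning levels to players and contests. Let $\Delta$ be the simplex of probability vectors over the activities.

**Lemma 3.** *Give each player $i$ a real level $\theta_i$. Give each contest $j$ an affine function $f_j$ on $\Delta$ and a level $t_j$ equal to the level of some player. For $p\in\Delta$, put*
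$$W_i(p)=\{j:t_j\le\theta_i,\ f_j(p)\ge0\}.$$
*There are budgets and weights such that:*

1. *by spending her whole budget in direction $p$, player $i$ wins every contest in $W_i(p)$;*
2. *the set of contests won by any action of player $i$ is contained in $W_i(p')$ for some $p'\in\Delta$.*

## 3 Multi-Activity Games: Price of Anarchy and Price of Stability

Theorem 1 and Lemma 2 bound the PoA by $2-1/(2^k-1)$. For large $k$ we can do much better, because each player's utility limits how much the players with lower utility can add to the optimum.

**Theorem 2.** *In multi-activity games with $k\ge2$ activities, the PoA is at most $2-\delta_k$, where*
$$\delta_k=\frac{k-1-\ln k}{(k-1)^2}.$$

Note that $1/\delta_k=k-1+\ln k+(\ln k)^2/(k-1-\ln k)$. The logarithm is necessary, even for the best equilibrium.

**Theorem 3.** *There is a constant $C$ such that, for every sufficiently large $k$, some multi-activity game with $k$ activities has PoS at least $2-1/(k+\ln k-C)$.*

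*Proof Sketch for Theorem 3.* In equilibrium, everyone uses one common activity. The players have different strengths, and for each $r$ the $r$ strongest share a contest. Near the top of the ranking, utilities start at $1$ and fall by about $1/k$ per player.

In the optimum, these contests are covered by outsiders. An outsider who joins $r$ winners gets a share of only $1/(r+1)$, rather than $1/r$. This leaves room to offer her an additional prize without making her deviate. Together these additional prizes are worth about $\sum_{r\le k}1/(k(r+1))\approx(\ln k)/k$.

The remaining players must each have an unclaimed prize equal to their utility. There are about $2k$ of them, so they cannot all have activities of their own. We give about half of them bundles of contests that require mixtures of activities. The bundles are arranged so that no mixture collects too much from several bundles at once. $\square$

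**Corollary 2.** *As $k\to\infty$, the PoA and PoS of multi-activity games with $k$ activities are both $2-1/(k+\ln k+O(1))$, for pure, mixed and coarse correlated equilibria.*

With two activities, mixing activities does not make pure equilibria any worse.

**Theorem 4.** *In multi-activity games with two activities, every PNE has welfare at least $\frac23\mathrm{OPT}$. This is tight.*

## 4 Single-Activity Games and Tied Champions: Exact Bounds

**Theorem 5.** *The PoA and PoS of single-activity games with $k$ activities are both $2-1/k$.*

Competition among the strongest players improves efficiency further, however many weaker players there are.

**Theorem 6.** *Consider a multi-activity or single-activity game in which every activity has at least $r$ champions in the set of all players. Its PoA is at most $1+(k-1)/r$. For games with $n\ge k$ identical players, the PoA and PoS are both $1+(k-1)/n$.*

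Our assumptions on prizes and criteria cannot simply be dropped. Take $n$ identical players with the budget $b_{i,1}+b_{i,2}\le1$. In each of the following examples from the general model of [4], winning contest 1 is strictly dominant, and the PoS tends to $2$.

- **Prizes that are not fixed.** Contest 1 requires $b_{i,1}\ge1$ and shares a prize of $n+1$. Contest 2 requires $b_{i,2}\ge1$ and pays $1$ to each winner.
- **Nonlinear criteria.** Contest $j\in[n]$ requires $b_{i,1}\ge\xi_j$ and $b_{i,2}\ge1-\xi_j$, for distinct $\xi_j\in(0,1)$. Contest 1 has prize $n+1$, and the others have prize $1$.

## 5 Conclusion and Future Work

With linear budgets, linear criteria and fixed prizes, the number of activities keeps the PoA away from $2$, regardless of the number of players. We determined $1/(2-\mathrm{PoA})$ up to an additive constant. It remains to find that constant, and the smallest $k$ for which the PoA exceeds $2-1/k$. For mixed equilibria with two activities, our results leave the interval $[3/2,5/3]$.

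## A Omitted Proofs

Whenever we fix an optimal profile, we assign each contest that it covers to one of its winners, called the *owner* of the contest.

### A.1 From Section 2

**Proof (Lemma 1).** If $i\in Q$ wins $j$ with $b_i$, then
$$1\le w_j\cdot b_i\le\max_\ell\frac{w_{j,\ell}}{\beta_{i,\ell}}\le\max_\ell\frac{w_{j,\ell}}{\beta_{q(\ell),\ell}}.\qquad\square$$

**Proof (Lemma 2).** Let $I$ be the set of active players in the optimal profile. For a profile $b$, put $a_j=|N_j(b)\cap I|$. Let $g_j$ be the share of $j$ that its owner would get by deviating to her optimal action. Thus $g_j=1/n_j$ if she already wins $j$, and $g_j=1/(n_j+1)$ otherwise. Put $g_j=0$ if $j$ has no owner, and read $0/0$ as $0$. Summing the CCE conditions over $I$ gives
$$\mathrm{OPT}\le\mathbb E\sum_jV_j\Big(\mathbf 1[j\text{ has an owner}]+\frac{a_j}{n_j}-g_j\Big).$$
The bracket is $0$ if $n_j=0$, and at most $1$ if $j$ has no owner. In the remaining cases we show that $a_j/n_j-g_j\le1-1/r$.

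If the owner wins $j$, this quantity is $(a_j-1)/n_j\le1-1/a_j\le1-1/r$. Otherwise $a_j\le r-1$. The quantity is then at most $1-1/(n_j+1)$ when $n_j\le r-1$, and at most $(r-1)/r$ when $n_j\ge r$. $\square$

**Proof (Lemma 3).** View each $f_j$ as the vector of its values at the vertices of $\Delta$, and scale it so that $|f_j|<1$ on $\Delta$. There are finitely many sets of contests, so by compactness some $\eta>0$ has the following property. If $f_j(p)\ge-\eta$ for all $j$ in a set $J$, then some $p'\in\Delta$ has $f_j(p')\ge0$ for all $j\in J$.

Rank the distinct levels $1,2,\dots$ from the highest down, and put $B_r=(1+1/\eta)^r$. For a player or contest of rank $r$, set
$$\beta_i=(L+B_r)\mathbf 1,\qquad w_j=(L+B_r)\mathbf 1+\frac{B_r}{\eta}f_j,$$
where $L>0$ is large enough to make all weights nonnegative.

A player of rank $r'$ who spends her whole budget in direction $p$ wins a contest of rank $r$ exactly when $w_j\cdot p\ge\beta_i\cdot p$. This is equivalent to
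$$f_j(p)\ge\eta\,\frac{B_{r'}-B_r}{B_r}.$$
The right side is at least $1$ if $r'>r$, and lies in $(-\eta,0]$ if $r'\le r$. Spending less can only shrink the set of contests won. Both statements follow. $\square$

**Proof (Theorem 1).** **Upper bound.** Among optimal profiles, consider those that minimize $\sum_i|\mathrm{supp}\,b_i|$. They form a compact set. Choose one that maximizes $\sum_i\|b_i\|_1$; in it, every active player exhausts her budget. We claim that, for distinct active players $i,i'$,
$$\mathrm{supp}\,b_{i'}\subseteq\mathrm{supp}\,b_i\quad\Longrightarrow\quad\beta_i\cdot b_{i'}<1.\tag{1}$$

Suppose not, and let $t=\min\{b_{i,\ell}/b_{i',\ell}:\ell\in\mathrm{supp}\,b_{i'}\}$. If $t\ge1$, then $b_i\ge b_{i'}$, so $i'$ can be made inactive without loss. If $t<1$, put $z=(b_i-tb_{i'})/(1-t)$. This vector is nonnegative, satisfies $\beta_i\cdot z\le1$, and has smaller support than $b_i$. Since $b_i=tb_{i'}+(1-t)z$, every contest won by $b_i$ is won by $b_{i'}$ or by $z$. So $b_i$ can be replaced by $z$. Both cases contradict minimality, which proves (1).

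If two active players had the same support, then by (1) they could swap outputs and scale both up slightly. This would increase $\sum_i\|b_i\|_1$. Hence the active players have distinct nonempty supports, and there are at most $2^k-1$ of them.

**Lower bound.** Take one player for each nonempty $T\subseteq[k]$. Give them distinct levels, with larger sets at higher levels. The *bundle* of $T$ has one contest for each $\ell\in T$. That contest has prize $1$, the level of $T$, and the function
$$f_{T,\ell}(p)=p_\ell-\frac1{|T|}-\sum_{\ell'\notin T}p_{\ell'}.$$
Apply Lemma 3. All functions of the bundle of $T$ are nonnegative exactly at the uniform distribution $p_T$ on $T$. In particular, all contests can be covered at once.

If $T'$ is higher than $T$, then $T'\not\subseteq T$, and so $f_{T,\ell}(p_{T'})\le-1/|T|<0$. Thus a player who wins her whole bundle wins nothing else. No player can win a contest from a higher bundle. By induction from the highest level, in a profile that covers all contests every player wins her whole bundle, and so is active. $\square$

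**Proof (Corollary 1).** For fixed $k$, the sets of contests that a player can win correspond to faces of a hyperplane arrangement in fixed dimension. They can be listed in polynomial time, with an action for each. Try every group of at most $2^k-1$ players and every choice of listed actions for them. $\square$

### A.2 From Section 3

**Proof (Theorem 2).** Fix a CCE and an optimal profile. Number the players so that their expected utilities satisfy $\bar u_1\ge\dots\ge\bar u_n$. Put
$$\pi_j=\mathbb E\Big[\frac{V_j}{n_j+1}\Big],\qquad d_i=\sum_{j\text{ owned by }i}\pi_j.$$
A player who deviates to a fixed action that wins $j$ gets at least $\pi_j$ from $j$ in expectation. Therefore
$$d_i\le\bar u_i,\qquad\sum_{i\ge r}d_i\le k\,\bar u_r\quad\text{for all }r.\tag{2}$$
The first inequality uses the deviation to the optimal action. For the second, apply Lemma 1 to $Q=\{r,\dots,n\}$. The $k$ deviations together win every contest owned by $Q$, and each earns at most $\bar u_r$.

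Writing $V_j=V_j/(n_j+1)+V_jn_j/(n_j+1)$, we also have
$$\mathrm{OPT}\le\sum_id_i+\mathbb E\sum_jV_j\frac{n_j}{n_j+1}.\tag{3}$$

We now choose multipliers for (2). Let $q=1-1/k$, and for $r\ge0$ define
$$S_r=\sum_{t\ge0}\frac{q^t}{(r+t+1)(r+t+2)},\qquad\lambda_r=\frac{S_0-S_r}{k}.$$
Summing the series gives $S_0=(q+(1-q)\ln(1-q))/q^2=k\delta_k$. Also, $0=\lambda_0\le\lambda_1\le\dots\le1$. By (2),
$$\sum_id_i=\sum_i(1-\lambda_i)d_i+\sum_r(\lambda_r-\lambda_{r-1})\sum_{i\ge r}d_i\le\sum_r\omega_r\bar u_r,$$
where $\omega_r=1-\lambda_r+k(\lambda_r-\lambda_{r-1})$. Since $S_{r-1}=\frac1{r(r+1)}+qS_r$, this simplifies to
$$\omega_r=1-\delta_k+\frac1{r(r+1)}.$$

These weights decrease in $r$. Their average over any $\nu\ge1$ players is therefore at most their average over the first $\nu$, which is $1-\delta_k+1/(\nu+1)$. Applying this to the winners of each contest gives
$$\sum_r\omega_r\bar u_r\le\mathbb E\sum_{j:\,n_j\ge1}V_j\Big(1-\delta_k+\frac1{n_j+1}\Big).$$
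Substituting into (3) yields $\mathrm{OPT}\le(2-\delta_k)\,\mathbb E[sw]$. $\square$

**Proof (Theorem 3).** Let $\kappa$ be a large integer and $h=\lfloor6\ln(\kappa/2)\rfloor$. We build a game with *base* activities $0,1,\dots,\kappa$ and $h$ *private* activities. Given $k$, take the largest $\kappa$ with $\kappa+1+h\le k$, and pad with activities that no contest values. Then $\kappa+h=k-O(1)$.

**Players.** For $1\le s\le\kappa$ and $0\le a\le h$, define
$$\sigma_s=\frac{1-\sqrt{s/\kappa}}{\kappa},\qquad x_s=1-\sum_{r<s}\sigma_r,\qquad y_s=(\kappa-s)\sigma_s,\qquad z_a=1-\frac{e^{a/6}-1}{\kappa}.$$
Then $x_s\ge(\kappa-s+1)/\kappa>y_s$ and $1=z_0>\dots>z_h\ge1/2$. The players are:

- $G_s$ at level $x_s$, for $1\le s\le\kappa$;
- $P_s$ at level $y_s$, for $1\le s<\kappa$;
- $C_a$ at level $z_a$, for $1\le a\le h$;
- $D$ at level $z_h$.

There are $n=2\kappa+h\le3\kappa$ players. Let $A(t)$ be the number of players whose level is at least $t$, and put
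$$\gamma_a=\int_{z_a}^{z_{a-1}}\frac{dt}{A(t)+1},\qquad\Gamma=\sum_{a=1}^h\gamma_a.$$

**Type-1 Contests.** For $1\le s\le\ell\le\kappa$, add a contest $(s,\ell)$ at level $x_s$. Its prize is $\sigma_s$ if $\ell>s$, and $x_s-y_s$ if $\ell=s$. The prizes in row $s$ sum to $x_s$.

Let $K=\kappa^2+1$. Put $c_{s,\ell}=K^{s\ell}$ for $\ell\ge s$, and $c_{s,\ell}=K^{2\kappa^2+1}$ for $0\le\ell<s$. The function of contest $(s,\ell)$ is
$$f_{s,\ell}(p)=(\kappa-s+1)\,c_{s,\ell}\,p_\ell-\sum_{\ell'=0}^{\kappa}c_{s,\ell'}\,p_{\ell'}.$$
All functions in row $s$ vanish at the point with $p_\ell$ proportional to $1/c_{s,\ell}$ for $\ell\ge s$ and zero elsewhere.

**Type-2 Contests.** For $1\le\ell<\kappa$, add a contest with level $y_\ell$, prize $y_\ell$ and function $p_\ell-1$.

**Type-3 Contests.** Let $t_1>\dots>t_R$ be the distinct levels, and put $t_{R+1}=0$. For each $r\le R$, add a contest with level $t_r$, function $p_0-1$ and prize $\int_{t_{r+1}}^{t_r}A(t)\,dt$. Add one more contest with level $t_R$, the same function, and a small prize $\varepsilon>0$.

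Lemma 3 now supplies budgets and weights on the base activities.

**Private Activities.** For each $a\in[h]$, add a *bonus contest* with weight zero on the base activities and prize
$$z_a-(z_{a-1}-z_a)+\gamma_a>0.$$
*Group $a$* consists of this contest and the Type-3 contests with levels in $(z_a,z_{a-1}]$. Private activity $a$ has weight $1$ in the contests of group $a$ and weight $0$ in all others. Its budget coefficient is $1$ for $C_a$ and $2$ for every other player.

*Claim 1. Every action of a player $i$ at level $\theta_i$ is of one of three kinds:*

- *(a) it wins only Type-3 contests of level at most $\theta_i$;*
- *(b) it wins only Type-1 and Type-2 contests, whose prizes total at most $\theta_i$;*
- *(c) $i=C_a$, and it wins only contests of group $a$.*

Winning $j$ requires $(w_j-\beta_i)\cdot b_i\ge0$. The private coordinates of $w_j-\beta_i$ are nonpositive. They vanish only for private activity $a$, player $C_a$ and $j$ in group $a$. So an action with no base output wins nothing or is of kind (c). Any other action wins a subset of what its base part wins when scaled up to the full budget. By Lemma 3, it suffices to examine the sets $W_i(p)$.

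If $W_i(p)$ contains a Type-3 contest, then $p=e_0$. All Type-1 and Type-2 functions are negative there, so we are in case (a).

Otherwise, let $g$ be the least index with $x_g\le\theta_i$, or $g=\infty$ if there is none. Only rows $s\ge g$ are available. Suppose that $W_i(p)$ contains the Type-2 contest $\ell$. Then $p=e_\ell$, and all its Type-1 contests lie in column $\ell$. If $\ell<g$, the total prize is $y_\ell\le\theta_i$. If $\ell\ge g$, it is at most
$$\sum_{s=g}^{\ell-1}\sigma_s+(x_\ell-y_\ell)+y_\ell=x_g\le\theta_i.$$

It remains to consider a nonempty set $W_i(p)$ of Type-1 contests. Take two members $(s,\ell)$ and $(s',\ell')$ with $s<s'$. Then $p_\ell,p_{\ell'}>0$, and
$$\kappa c_{s,\ell}\,p_\ell\ge c_{s,\ell'}\,p_{\ell'},\qquad\kappa c_{s',\ell'}\,p_{\ell'}\ge c_{s',\ell}\,p_\ell.$$
Multiplying gives $\kappa^2c_{s,\ell}c_{s',\ell'}\ge c_{s,\ell'}c_{s',\ell}$. This fails if $\ell<s'$, because then $c_{s',\ell}=K^{2\kappa^2+1}$. It also fails if $\ell>\ell'$, because it then says $\kappa^2\ge K^{(s'-s)(\ell-\ell')}$. Hence
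$$s'\le\ell\le\ell'.\tag{4}$$

Let $r$ be the largest row that occurs in $W_i(p)$. By (4), $W_i(p)$ is a chain in $[g,r]\times[r,\kappa]$ under the coordinatewise order.

- If it contains $(r,r)$, then its members in earlier rows all lie in column $r$. The total prize is at most $\sum_{s=g}^{r-1}\sigma_s+x_r=x_g$.
- Otherwise it contains no diagonal contest. It has at most $\kappa-g+1$ members, each with prize at most $1/\kappa$. The total is again at most $x_g$.

This proves Claim 1.

Call an action of $i$ *safe* if it wins exactly the Type-3 contests of level at most $\theta_i$. The action $e_{i,0}$ is safe.

*Claim 2. Whatever the others do, a safe action earns at least $\theta_i+\varepsilon/n$.*

The contest with prize $\varepsilon$ pays at least $\varepsilon/n$. Consider the other Type-3 contests. One at level $t$ can be won only by the $A(t)$ players of level at least $t$, and by $C_a$ if it belongs to group $a$. If no $C_a$ wins a contest of her group, these contests pay $i$ at least $\int_0^{\theta_i}dt=\theta_i$.

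Otherwise, let $a$ be the least index for which $C_a$ does so. Her action is of kind (c), so she wins no Type-3 contest of level at most $z_a$. The number of winners at level $t$ is therefore at most

- $A(t)+1$ for $t\in(z_a,z_{a-1}]$;
- $A(t)-1$ for $t\le z_h$;
- $A(t)$ for all other $t$.

If $\theta_i\le z_a$, player $i$ still gets at least $\theta_i$. If $\theta_i>z_a$, she gets at least $\theta_i-\gamma_a+z_h/n$.

We check that $\gamma_a\le z_h/n$. Put $\tau=\kappa(1-t)$. For $t\ge z_h$, every $G_s$ with $s\le\tau+1$ has level at least $t$, so $A(t)\ge\tau$. Hence
$$\gamma_a\le\frac1\kappa\int_{e^{(a-1)/6}-1}^{e^{a/6}-1}\frac{d\tau}{\tau+1}=\frac1{6\kappa}\le\frac{z_h}{n}.$$
This proves Claim 2.

**Equilibria.** An unsafe action of kind (a) misses a positive prize that a safe action wins. An action of kind (b) earns at most $\theta_i$. So for every player other than $C_1,\dots,C_h$, the action $e_{i,0}$ is strictly better than every unsafe action, against every profile. In any CCE these players are safe with probability one.

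Now consider $C_1,\dots,C_h$ in this order. When we reach $C_a$, all players above level $z_a$ are known to be safe with probability one. An action of kind (c) then earns at most
$$\int_{z_a}^{z_{a-1}}\frac{A(t)}{A(t)+1}\,dt+z_a-(z_{a-1}-z_a)+\gamma_a=z_a.$$
By Claim 2, $C_a$ is also safe with probability one. Thus every CCE has welfare $S+\varepsilon$, where $S=\int_0^1A(t)\,dt$ is the sum of all players' levels.

**Optimum.** All contests can be covered at once. Player $G_s$ wins row $s$, player $P_\ell$ wins the Type-2 contest $\ell$, player $C_a$ wins group $a$, and $D$ wins the remaining Type-3 contests.

The Type-1 and Type-2 prizes sum to $\sum_sx_s+\sum_sy_s$. Counted by columns they sum to $\kappa$, since each column, with its Type-2 contest if it has one, totals $x_1=1$. Therefore
$$S=\kappa+\sum_{a=1}^hz_a+z_h.$$
The bonus prizes sum to $\sum_{a=1}^h z_a-(1-z_h)+\Gamma$. Adding all prizes gives $\mathrm{OPT}=2S-1+\Gamma+\varepsilon$. As $\varepsilon\to0$, the PoS of the game tends to
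$$2-\frac{1-\Gamma}{S},\qquad\text{and}\qquad\frac{S}{1-\Gamma}\ge S+\kappa\Gamma,\tag{5}$$
where we used $0\le\Gamma<1$ and $S\ge\kappa$.

**Estimates.** The sum $\sum_a(1-z_a)$ is bounded by a geometric series whose largest term is at most $1/2$. So $S\ge\kappa+h-O(1)=k-O(1)$.

To bound $\Gamma$, take $r\le\kappa/3$ and $t\in(x_{r+1},x_r]$. Then $t>1-r/\kappa$, which exceeds $z_h$ for large $\kappa$. The players of level at least $t$ are:

- exactly $r$ of the $G_s$;
- at most $r^2/\kappa$ of the $P_s$, because $y_s\le1-\sqrt{s/\kappa}$;
- at most $6\ln(r+1)$ of the $C_a$.

Put $E_r=1+r^2/\kappa+6\ln(r+1)$. The interval $(x_{r+1},x_r]$ has length $\sigma_r$, so
$$\kappa\Gamma\ge\sum_{r\le\kappa/3}\frac{1-\sqrt{r/\kappa}}{r+E_r}\ge\sum_{r\le\kappa/3}\Big(\frac1r-\frac{E_r}{r^2}-\frac1{\sqrt{r\kappa}}\Big)=\ln\kappa-O(1).$$
Thus $S+\kappa\Gamma\ge k+\ln k-O(1)$. The theorem follows from (5) by taking $\varepsilon$ small enough. $\square$

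**Proof (Theorem 4).** If two players can attain OPT, apply Lemma 2. Otherwise, the profile chosen in the proof of Theorem 1 has three active players with distinct supports. Name them so that player 1 plays an action $o$ with full support, player 2 plays $e_{2,1}$, and player 3 plays $e_{3,2}$.

By (1), $\beta_{1,1}<\beta_{2,1}$ and $\beta_{1,2}<\beta_{3,2}$. If the two activities had distinct champions in $\{1,2,3\}$, those two players would attain OPT by Lemma 1. So player 1 is the champion of both activities in this set.

Let $b$ be a PNE. We may assume that $b_1$ exhausts its budget, since raising it cannot win another contest. By symmetry, assume that $o$ lies on the segment between $b_1$ and $e_{1,1}$.

Consider four weighted deviations:

- player 1 to $o$, and player 1 to $e_{1,1}$, each with weight $1/2$;
- player 2 to $e_{2,1}$, with weight $1/2$;
- player 3 to $e_{3,2}$, with weight $1$.

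Let $\phi_j$ be the weighted sum of the deviators' losses in their shares of contest $j$. Then $\sum_jV_j\phi_j\ge0$. We always have $\phi_j\le1$, and $\phi_j\le0$ when $n_j=0$.

For each $j$ covered by the optimum, we show that $\phi_j\le-1$ if $n_j=0$, and $\phi_j\le1/2$ otherwise. This suffices, since then
$$\mathrm{OPT}\le\sum_jV_j\big(\mathbf 1[j\text{ has an owner}]+\phi_j\big)\le\tfrac32\,sw(b).$$

*Case 1: $j$ is won by $e_{3,2}$, or by both $o$ and $e_{1,1}$.* Then some $i\in\{1,3\}$ wins $j$ in all her deviations, which have total weight $1$. If $n_j=0$, then $\phi_j\le-1$. If $i\in N_j(b)$, her terms cancel, and $\phi_j\le\min\{n_j-1,3/2\}/n_j\le1/2$. Otherwise
$$\phi_j\le\min\Big\{1,\frac3{2n_j}\Big\}-\frac1{n_j+1}\le\frac12.\tag{6}$$

*Case 2: $j$ is won by $e_{2,1}$, and Case 1 does not apply.* Then $e_{1,1}$ wins $j$ and $o$ does not, so $b_1$ does not either. Deviations of total weight $1$ win $j$. Hence $\phi_j\le-1$ if $n_j=0$, and (6) holds otherwise.

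*Case 3: $j$ is won by $o$, but not by $e_{1,1}$ or $e_{3,2}$.* Then $b_1$ wins $j$. Player 3 cannot win $j$ at all, because neither $e_{3,1}$ nor $e_{3,2}$ does. So $\phi_j\le\big(\frac12+\frac12\mathbf 1[2\in N_j(b)]\big)/n_j\le1/2$.

Tightness follows from the example below, with $n=k=2$. $\square$

### A.3 From Section 4

The lower bounds use the example of [4, 12] with $k$ contests. There are $n\ge k$ players, each with $\beta_i=\mathbf 1$. Contest $\ell$ has weights $e_\ell$. Contest 1 has prize $n+\varepsilon$, and the others have prize $1$. An action wins at most one contest, and winning contest 1 is strictly dominant. So every CCE has welfare $n+\varepsilon$, while $\mathrm{OPT}=n+\varepsilon+k-1$. The ratio tends to $1+(k-1)/n$ as $\varepsilon\to0$, in both the single-activity and the multi-activity model.

**Proof (Theorem 5).** In an optimal profile, keep only one player with the largest output in each activity. No contest is lost, and at most $k$ players remain active. Lemma 2 gives the upper bound. The example with $n=k$ gives the lower bound. $\square$

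**Proof (Theorem 6).** Let $Q_\ell$ be a set of $r$ champions of activity $\ell$. Sum the CCE conditions for the deviations of $i$ to $e_{i,\ell}$, over all $\ell$ and all $i\in Q_\ell$.

Consider a contest $j$ that some player can win. By Lemma 1, there is an $\ell$ such that all $r$ deviations for $Q_\ell$ win $j$. If $n_j=0$, the deviators gain at least $rV_j$ from $j$ in total. If $n_j\ge1$, a current winner can lose her share only in deviations to the other $k-1$ activities. The total loss from $j$ is then at most $(k-1)V_j$.

Hence the winnable contests without a winner have expected total prize at most $\frac{k-1}{r}\,\mathbb E[sw]$, which gives the upper bound. For identical players we have $r=n$, and the example shows that the bound is tight. $\square$
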